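\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ve}[2]{\langle #1, #2\rangle}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Randomized Kaczmarz with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz (RK) with averaging approximates the least-squares solution of a linear system by combining several independent, weighted row steps at each iteration. Moorman, Tu, Molitor, and Needell bounded its expected error using the moments of a random sampling matrix. We give a shorter proof of their main theorem, with the same constants, for general weights and inconsistent systems. The proof consists of two sums over the rows and the formula for the variance of a sample mean. We also recover their three corollaries and their suggested relaxation parameter.
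\end{abstract}

\section{Introduction}
Many tasks in imaging and data fitting lead to a linear system
\begin{equation}\label{eqn:system}
    \mA x = b, \qquad \mA\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with far more equations than unknowns. We write $\mA_i$ for row $i$ of $\mA$, $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma_{\min},\sigma_{\max}$ for the extreme singular values. As in \cite{MTMN}, the rows of $\mA$ are nonzero and $\mA$ has full column rank, although the main theorem does not need the rank condition.

Let $x^\star$ minimize $\norm{b-\mA x}$. Its residual $r^\star \eqdef b-\mA x^\star$ satisfies the normal equations
\begin{equation}\label{eqn:normal}
    \mA^\top r^\star = 0.
\end{equation}
The system \eqref{eqn:system} is called \emph{consistent} if $r^\star=0$ and \emph{inconsistent} otherwise.

\subsection{Randomized Kaczmarz}
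One iteration of RK \cite{Kaczmarz,SV} draws a row index $i$ and moves the iterate $x^k$ to the nearest point of the hyperplane $\mA_i x=b_i$. In terms of the residual $r^k\eqdef b-\mA x^k$, this is
\begin{equation*}
    x^{k+1} = x^k + \frac{r^k_i}{\norm{\mA_i}^2}\mA_i^\top .
\end{equation*}
When rows are drawn in proportion to their squared norms, the mean squared error decays exponentially down to a level known as the \emph{convergence horizon}. For consistent systems this level is zero.

\subsection{Randomized Kaczmarz with Averaging}
Fix weights $w_1,\dots,w_m$, a probability vector $(p_1,\dots,p_m)$, and a number of threads $q\ge1$. At iteration $k$, the threads draw indices $i_1,\dots,i_q$ from this distribution, independently of one another and of the past. The method studied in \cite{MTMN} then sets
\begin{equation}\label{eqn:update}
    x^{k+1} = x^k + \frac1q\sum_{j=1}^q d_{i_j},
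    \qquad\text{where}\qquad
    d_i \eqdef \frac{w_i\, r^k_i}{\norm{\mA_i}^2}\mA_i^\top .
\end{equation}
We call $d_i$ the \emph{step} proposed by row $i$. All expectations below are conditional on $x^k$, so $d_1,\dots,d_m$ are fixed vectors and only the indices are random.

\subsection{Contributions}
We give a short, self-contained proof of the main theorem of Moorman, Tu, Molitor, and Needell \cite[Theorem~1]{MTMN}, restated here as Theorem~\ref{thm:main}.

Their proof encodes the sampled rows in a random $m\times m$ matrix $\mM_k$ and computes $\E{\mM_k}$ and $\E{\mM_k^\top\mA\mA^\top\mM_k}$ in a lemma. It splits $r^k$ into $r^\star$ and a component in the range of $\mA$, evaluates the three expectations that result, and finally regroups pieces of all three to rebuild a weighted norm of $r^k$.

Our proof leaves the residual whole and centers the steps at their mean. The weighted norm of $r^k$ is then, up to a constant, the second moment of a single step, and the other two terms in the bound come from the mean of that step. This removes the sampling matrix, the lemma, the three expectations, and the regrouping. We also shorten the derivation of the relaxation parameter in \cite[Theorem~2]{MTMN}. All of the theorems and corollaries below are due to \cite{MTMN}; our contribution is to their proofs.

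\subsection{Organization}
Section~\ref{sec:conv} states the main theorem and explains where its terms come from. Sections~\ref{sec:unif} and~\ref{sec:consistent} specialize it to uniform weights and to consistent systems, and Section~\ref{sec:alpha} treats the relaxation parameter. The complete proof of the main theorem is Appendix~\ref{app:main}. The remaining proofs are in Appendices~\ref{app:alpha} and~\ref{app:cor}.

\subsection{Related Work}
The row projection method goes back to Kaczmarz \cite{Kaczmarz}. Strohmer and Vershynin \cite{SV} established the exponential rate of its randomized form, and Needell \cite{Needell} and Zouzias and Freris \cite{ZF} bounded the horizon for inconsistent systems. Averaged steps for consistent systems were analyzed by Richt\'arik and Tak\'a\v{c} \cite{RT} and by Necoara \cite{Necoara}.

The only earlier proof of Theorem~\ref{thm:main} in its full form that we know of is the original one \cite{MTMN}. Tondji and Lorenz \cite{TL} extend the method to sparse solutions. They reproduce the sampling matrix lemma and, for consistent systems, apply it to the whole residual \cite[Lemmas~4.2 and~4.6]{TL}. Tondji, Mahamat, and Tondji \cite{TMT} work directly with the averaged step, under the same coupling of weights and probabilities, for a consistent system observed with fresh noise at each query.

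RK is an instance of stochastic gradient descent (SGD) \cite{NSW}, and the idea of our proof comes from that literature. The variance formula for a sample mean is textbook material, and equivalent expansions are standard for mini-batch SGD. The closest examples are those of Yin et al.\ \cite[Lemma~1]{Yin} and of Ma, Bassily, and Belkin \cite[proof of Theorem~1]{MBB}. Jiao, Jin, and Lu \cite[Section~4]{JJL} use a bias--variance decomposition to compute the covariance of a single RK gradient. We derive the formula where it is needed, so no proof below depends on a cited result.

The polynomial that governs the rate for uniform weights also appears in \cite[Theorem~2]{MBB}, for consistent least-squares problems. That paper goes on to study the step size which minimizes the rate.

\section{Convergence of RK with Averaging}\label{sec:conv}
The bounds are expressed through the following quantities.

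\begin{definition}
The error, the normalized Gram matrix, and the weight matrix are
\begin{equation*}
    e^k \eqdef x^k-x^\star,\qquad
    \mH \eqdef \frac{\mA^\top\mA}{\norm{\mA}_F^2},\qquad
    \mW \eqdef \mathbf{Diag}(w_1,\dots,w_m).
\end{equation*}
For $r\in\R^m$, let $\norm{r}_\mW^2\eqdef\sum_i w_i r_i^2$.
\end{definition}

The matrix $\mH$ is symmetric positive definite with trace one, so its eigenvalues lie in $(0,1]$. The smallest and largest of them are
\begin{equation*}
    s_{\min}\eqdef\frac{\sigma_{\min}^2(\mA)}{\norm{\mA}_F^2}
    \qquad\text{and}\qquad
    s_{\max}\eqdef\frac{\sigma_{\max}^2(\mA)}{\norm{\mA}_F^2}.
\end{equation*}

\subsection{Coupling of Weights and Probabilities}
Row $i$ contributes the vector $r_i^k\mA_i^\top$ to the mean step with coefficient $p_iw_i/\norm{\mA_i}^2$. The hypothesis of \cite[Theorem~1]{MTMN} makes these coefficients equal, so that the mean step is a gradient step for the least-squares objective.

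\begin{assumption}\label{ass:coupling}
There is a relaxation parameter $\alpha>0$ such that
\begin{equation*}
    \frac{p_iw_i}{\norm{\mA_i}^2}=\frac{\alpha}{\norm{\mA}_F^2}
    \qquad\text{for } i=1,\dots,m.
\end{equation*}
\end{assumption}

In \cite{MTMN} this condition is written $\mP\mW\mD^{-2}=\alpha\mI/\norm{\mA}_F^2$, where $\mP$ and $\mD$ are the diagonal matrices of probabilities and row norms. It forces every weight to be positive.

\subsection{General Result}

\begin{theorem}[{\cite[Theorem~1]{MTMN}}]\label{thm:main}
Under Assumption~\ref{ass:coupling}, the iteration \eqref{eqn:update} obeys
\begin{equation*}
    \E{\norm{e^{k+1}}^2}
    \le \sigma_{\max}\left((\mI-\alpha\mH)^2-\frac{\alpha^2}{q}\mH^2\right)\norm{e^k}^2
    +\frac{\alpha}{q}\frac{\norm{r^k}_\mW^2}{\norm{\mA}_F^2}.
\end{equation*}
\end{theorem}

Appendix~\ref{app:main} obtains the theorem from the identity
\begin{equation}\label{eqn:identity}
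    \E{\norm{e^{k+1}}^2}
    = \underbrace{\norm{(\mI-\alpha\mH)e^k}^2}_{\text{squared bias}}
    +\frac1q\underbrace{\left(\alpha\frac{\norm{r^k}_\mW^2}{\norm{\mA}_F^2}
    -\alpha^2\norm{\mH e^k}^2\right)}_{\text{variance of one step}} .
\end{equation}
The calculation in \cite{MTMN} ends with an equivalent identity. Grouped as in \eqref{eqn:identity}, it can be read off directly. The first term is the squared error after an exact gradient step. The second is the cost of sampling, which averaging divides by $q$.

The proof uses only pairwise independence of the indices, and it uses $x^\star$ only through \eqref{eqn:normal}. It therefore applies to a matrix of any rank and to any least-squares solution.

\section{Uniform Weights}\label{sec:unif}
Assumption~\ref{ass:coupling} holds when every weight equals $\alpha$ and rows are drawn in proportion to their squared norms. The residual term then separates into a contribution to the rate and a contribution to the horizon.

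\begin{corollary}[{\cite[Corollary~1]{MTMN}}]\label{cor:unif}
If $w_i=\alpha$ and $p_i=\norm{\mA_i}^2/\norm{\mA}_F^2$ for all $i$, then
\begin{equation*}
    \E{\norm{e^{k+1}}^2}\le\rho(\alpha)\norm{e^k}^2
    +\frac{\alpha^2\norm{r^\star}^2}{q\norm{\mA}_F^2},
    \qquad
    \rho(\alpha)\eqdef\sigma_{\max}\left((\mI-\alpha\mH)^2+\frac{\alpha^2}{q}(\mI-\mH)\mH\right).
\end{equation*}
\end{corollary}

With one thread and unit weights, this is the familiar bound for RK \cite{Needell,ZF}.

\begin{corollary}[{\cite[Corollary~2]{MTMN}}]\label{cor:RK}
If in addition $q=\alpha=1$, then
\begin{equation*}
    \E{\norm{e^{k+1}}^2}\le(1-s_{\min})\norm{e^k}^2+\frac{\norm{r^\star}^2}{\norm{\mA}_F^2}.
\end{equation*}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Consistent Systems}\label{sec:consistent}
When $r^\star=0$, the variance of a step is a quadratic form in $e^k$ for any weights. The bound then has no additive term, as Appendix~\ref{app:cor} shows.

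\begin{corollary}[{\cite[Corollary~3]{MTMN}}]\label{cor:consistent}
If the system is consistent and Assumption~\ref{ass:coupling} holds, then
\begin{equation*}
    \E{\norm{e^{k+1}}^2}\le
    \sigma_{\max}\left((\mI-\alpha\mH)^2
    +\frac{\alpha}{q}\frac{\mA^\top\mW\mA}{\norm{\mA}_F^2}
    -\frac{\alpha^2}{q}\mH^2\right)\norm{e^k}^2 .
\end{equation*}
\end{corollary}

\section{Suggested Relaxation Parameter for Uniform Weights}\label{sec:alpha}
For a consistent system, the best guarantee in Corollary~\ref{cor:unif} comes from making $\rho(\alpha)$ as small as possible. The two cases of the answer in \cite{MTMN} can be written as a single minimum.

\begin{theorem}[{\cite[Theorem~2]{MTMN}}]\label{thm:alpha}
The minimizer of $\rho(\alpha)$ over $\alpha>0$ is
\begin{equation*}
    \alpha^\star=\min\left\{\frac{q}{1+(q-1)s_{\min}},\
    \frac{2q}{1+(q-1)(s_{\min}+s_{\max})}\right\}.
\end{equation*}
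The first entry attains the minimum exactly when $(q-1)(s_{\max}-s_{\min})\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:alpha}. It follows \cite{MTMN} in locating the point where the rates for $s_{\min}$ and $s_{\max}$ cross. A factorization and the vertex of a parabola replace the convexity argument and the derivative estimates used there.

\section{Conclusion}
The error bound for RK with averaging depends only on the mean and the second moment of one row step. Under the coupling of weights and probabilities, each of these is a single sum over the rows, whether or not the system is consistent. The variance formula for an average then gives the main theorem of \cite{MTMN} with no computation of matrix moments.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Assumption~\ref{ass:coupling}, and because $r^k=r^\star-\mA e^k$ with $\mA^\top r^\star=0$, one step has mean and second moment
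\begin{align*}
    \mu &\eqdef \sum_{i=1}^m p_i d_i
    =\sum_{i=1}^m\frac{p_iw_i}{\norm{\mA_i}^2}\,r_i^k\mA_i^\top
    =\alpha\frac{\mA^\top r^k}{\norm{\mA}_F^2}
    =-\alpha\mH e^k,\\
    \nu &\eqdef \sum_{i=1}^m p_i\norm{d_i}^2
    =\sum_{i=1}^m\frac{p_iw_i}{\norm{\mA_i}^2}\,w_i(r_i^k)^2
    =\alpha\frac{\norm{r^k}_\mW^2}{\norm{\mA}_F^2}.
\end{align*}
By \eqref{eqn:update}, $e^{k+1}=(e^k+\mu)+\frac1q\sum_{j=1}^q(d_{i_j}-\mu)$. The vectors $d_{i_j}-\mu$ are independent, with mean zero and expected squared norm $\nu-\norm{\mu}^2$. All cross terms in the square therefore vanish in expectation, leaving
\begin{equation*}
    \E{\norm{e^{k+1}}^2}=\norm{e^k+\mu}^2+\frac{\nu-\norm{\mu}^2}{q},
\end{equation*}
which is \eqref{eqn:identity}. Since $\mH$ is symmetric, $\norm{e^k+\mu}^2-\norm{\mu}^2/q$ is the quadratic form of $(\mI-\alpha\mH)^2-\frac{\alpha^2}{q}\mH^2$ at $e^k$. It is at most $\norm{e^k}^2$ times the largest singular value of that matrix. \qed

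\section{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}
Let $c(s)\eqdef q/(1+(q-1)s)$, which is positive and nonincreasing for $s\ge0$, and let $\widehat\alpha\eqdef2c(s_{\min}+s_{\max})$. As $s$ ranges over the eigenvalues of $\mH$, the symmetric matrix defining $\rho(\alpha)$ has eigenvalues
\begin{equation*}
    f_s(\alpha)\eqdef(1-\alpha s)^2+\frac{\alpha^2}{q}s(1-s)
    =1-2\alpha s+\frac{\alpha^2s}{c(s)} .
\end{equation*}
These are nonnegative because $s\in(0,1]$, so $\rho=\max_s f_s$. Each $f_s$ is an upward parabola with vertex at $\alpha=c(s)$, and
\begin{equation}\label{eqn:factor}
    f_s(\alpha)-f_{s_{\min}}(\alpha)
    =\alpha\,(s-s_{\min})\left(\frac{\alpha}{c(s_{\min}+s)}-2\right).
\end{equation}

For $0<\alpha\le\widehat\alpha$, the right side of \eqref{eqn:factor} is nonpositive for every eigenvalue $s$. Hence $\rho=f_{s_{\min}}$ on $(0,\widehat\alpha]$, and its unique minimizer there is $\min\{c(s_{\min}),\widehat\alpha\}=\alpha^\star$.

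For $\alpha>\widehat\alpha$, we are to the right of the vertex of $f_{s_{\max}}$, since $\widehat\alpha\ge2c(2s_{\max})>c(s_{\max})$. As \eqref{eqn:factor} vanishes at $s=s_{\max}$ and $\alpha=\widehat\alpha$,
\begin{equation*}
    \rho(\alpha)\ge f_{s_{\max}}(\alpha)>f_{s_{\max}}(\widehat\alpha)
    =f_{s_{\min}}(\widehat\alpha)=\rho(\widehat\alpha).
\end{equation*}
Thus $\alpha^\star$ is the global minimizer. Clearing denominators shows that $c(s_{\min})\le\widehat\alpha$ is equivalent to $(q-1)(s_{\max}-s_{\min})\le1$. \qed

\section{Corollary Proofs}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:unif}}
By \eqref{eqn:normal}, $r^\star$ is orthogonal to $\mA e^k$, so $\norm{r^k}_\mW^2=\alpha\norm{\mA e^k}^2+\alpha\norm{r^\star}^2$. Since $\norm{\mA e^k}^2=\norm{\mA}_F^2\ve{e^k}{\mH e^k}$, identity \eqref{eqn:identity} becomes
\begin{equation*}
    \E{\norm{e^{k+1}}^2}
    =\left\langle e^k,\left((\mI-\alpha\mH)^2+\frac{\alpha^2}{q}(\mH-\mH^2)\right)e^k\right\rangle
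    +\frac{\alpha^2\norm{r^\star}^2}{q\norm{\mA}_F^2}.
\end{equation*}
The inner product is at most $\rho(\alpha)\norm{e^k}^2$. \qed

\subsection{Proof of Corollary~\ref{cor:RK}}
For $q=\alpha=1$, the matrix in Corollary~\ref{cor:unif} is $(\mI-\mH)^2+(\mI-\mH)\mH=\mI-\mH$. It is positive semidefinite with largest eigenvalue $1-s_{\min}$. \qed

\subsection{Proof of Corollary~\ref{cor:consistent}}
Here $r^k=-\mA e^k$, so $\norm{r^k}_\mW^2=\ve{e^k}{\mA^\top\mW\mA e^k}$. The right side of \eqref{eqn:identity} is then the quadratic form at $e^k$ of the matrix in the corollary, and is at most its largest singular value times $\norm{e^k}^2$. \qed

\end{document}
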